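# Recognizing geometric neighbors of Bayesian network structures requires exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian network (BN) structures over $n$ nodes are the vertices of the standard imset polytope. Two structures are *geometric neighbors* if they span an edge of it. Studený and Vomlel catalogued these edges for $n=4$ and asked whether they have a graphical interpretation in general. We show that they have none that can be checked efficiently. First, deciding whether two acyclic directed graphs, with unrestricted parent sets, give geometric neighbors is EXPTIME-complete. Its worst-case deterministic time complexity is $2^{\Theta(n)}$, without any unproved hypothesis. If the number of parents is bounded by a constant $d\ge7$, the problem is coNP-complete. Second, it is EXPTIME-complete to recognize the differential imsets of geometric neighbors, and to recognize the sparse half-integral points of the polytope. Third, for large $n$ there are non-neighbors whose non-adjacency can only be witnessed by exponentially many other vertices. This answers a question of Linusson and Restadh in the negative.

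*Keywords:* structural learning Bayesian nets; standard imset; geometric neighborhood; differential imset; EXPTIME-completeness

## 1. Motivation

In the geometric approach to learning, a BN structure is encoded by its standard imset [16]. These vectors are the vertices of a polytope $\mathsf P$, on which every score equivalent decomposable quality criterion is affine [19]. A structure that is at least as good as its geometric neighbors is therefore globally optimal. This makes the edges of $\mathsf P$ the natural moves of a greedy search, provided one can tell what they are.

Studený and Vomlel [18, Sections 5 and 6] listed the differences of geometric neighbors over four nodes. They asked whether these *differential imsets* correspond to graphical operations with essential graphs. They also noted that the task might be difficult, because neighbors can differ in all their adjacencies.

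Later work has mostly used the characteristic imset polytope [7], an affine copy of $\mathsf P$. Xi and Yoshida [21] treated a fixed ordering of the nodes. Linusson, Restadh and Solus found families of edges that include the moves of the standard greedy algorithms [9], and all edges of the faces whose skeleton is a tree or a cycle [10]. Restadh [14] found further edges and bounded the diameter. Linusson and Restadh [8, Question 3.1] asked whether a simple rule decides the general case: are two vertices non-adjacent only if their sum is the sum of two other vertices? They confirmed this *rhombus criterion* for $n\le5$.

We determine the complexity of the general case. Recognizing geometric neighbors is EXPTIME-complete and takes time $2^{\Theta(n)}$ (Theorem 1). Recognizing their differential imsets is EXPTIME-complete as well (Theorem 4). So no criterion that can be evaluated in polynomial time describes the geometric neighborhood. The construction also shows that testing half-integral points of $\mathsf P$ is EXPTIME-complete (Theorem 2), that the problem with at most $d\ge 7$ parents is coNP-complete (Theorem 3), and that the rhombus criterion fails by an exponential margin (Theorem 5).

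The closest earlier results concern other polytopes. Papadimitriou [13] proved that non-adjacency on the traveling salesman polytope is NP-complete. Matsui [12] did the same for further 0/1-polytopes; see [5] for a recent example. We borrow from this line of work the idea of placing a Boolean formula between two designated vertices. Those polytopes have polynomial dimension, so Carathéodory's theorem keeps non-adjacency in NP. The new ingredient here is a use of Markov equivalence: a clique on $2k$ nodes is made to enforce the equality of two probability distributions on $\{0,1\}^k$. We know of no earlier hardness result for adjacency on $\mathsf P$.

## 2. Basic concepts

### 2.1. Standard and characteristic imsets

Let $N$ be a set of $n$ nodes, and let $\delta_A\in\mathbb R^{\mathcal P(N)}$ be the indicator of $A\subseteq N$. For a directed graph $G$ over $N$ without loops, put

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\big(\delta_{\mathrm{pa}_G(i)}-\delta_{\{i\}\cup \mathrm{pa}_G(i)}\big).\tag{1}$$

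If $G$ is acyclic, $u_G$ is its *standard imset*. Two acyclic graphs describe the same BN structure iff their standard imsets coincide [16, Corollary 7.1]. The set $\mathsf S$ of standard imsets is the vertex set of its convex hull $\mathsf P$ [19, Theorem 4].

Call $i\in S$ an *apex* of $S\subseteq N$ in $G$ if $S\setminus\{i\}\subseteq\mathrm{pa}_G(i)$. Summing (1) over supersets gives

$$c_G(S):=1-\sum_{U\supseteq S}u_G(U)=\text{the number of apexes of $S$ in $G$}\qquad(S\ne\emptyset).\tag{2}$$

If $G$ has no pair of opposite arrows, this number is $0$ or $1$. For acyclic $G$, the vector $c_G$ is the *characteristic imset* [7]. By Möbius inversion, $u_G$ and $c_G$ are affine functions of each other. A two-element set has an apex iff its nodes are adjacent.

### 2.2. Geometric neighbors

A *representation* of a vector $p$ is a random acyclic graph $D$ over $N$ with $\mathrm E\,u_D=p$. It exists iff $p\in\mathsf P$. Statements about $D$ refer to its values of positive probability. We will repeatedly use the fact that nested events of equal probability coincide.

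Distinct $u,v\in\mathsf S$ are *geometric neighbors* if $[u,v]$ is an edge of $\mathsf P$. Call a representation of $(u+v)/2$ *proper* if $u_D\notin\{u,v\}$ with positive probability. By elementary polyhedral geometry, the following are equivalent:

- $u$ and $v$ are not geometric neighbors;
- $(u+v)/2$ has a proper representation;
- $[u,v]$ meets the convex hull of $\mathsf S\setminus\{u,v\}$.

### 2.3. Complexity

The set $N$ is listed in every input, and vectors are given by their non-zero components. EXPTIME is the class of problems decidable in deterministic time $2^{\mathrm{poly}}$. Completeness refers to polynomial-time many-one reductions. Time is measured on multi-tape Turing machines; any polynomially equivalent model only changes the constants in our exponents.

The upper bounds come from the shortest-path form of dynamic programming for BN learning [22], read as a linear program in the manner of [11].

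**Lemma 1** (upper bounds). *Whether two acyclic graphs give geometric neighbors can be decided in time $2^{O(n)}$. Whether a rational vector belongs to $\mathsf P$ can be decided in time $2^{O(n)}$ times a polynomial in the input length.*

**Proof.** Form a network on $\mathcal P(N)$. For $B\subseteq S\subseteq N\setminus\{i\}$ it has an arc from $S$ to $S\cup\{i\}$ labeled $\delta_B-\delta_{B\cup\{i\}}$. A path from $\emptyset$ to $N$ specifies an ordering of $N$ and an acyclic graph $G$ consonant with it. Its labels add up to $u_G-\delta_N+\delta_\emptyset$. Unit flows are convex combinations of such paths. So $\mathsf P$ is an affine image of a flow polytope with $n3^{n-1}$ variables, and the second claim follows by linear programming [15].

For distinct $u,v\in\mathsf S$ put $p=(u+v)/2$ and $w=u-v$. The symmetric set $K=\{y:\ p+y\in\mathsf P,\ p-y\in\mathsf P\}$ spans the direction space of the smallest face containing $p$. Thus $u,v$ are neighbors iff $K\subseteq\mathbb Rw$. Fix $S_0$ with $w(S_0)\ne0$. The inclusion holds iff, for every $S\subseteq N$, the maximum of $w(S_0)y(S)-w(S)y(S_0)$ over $K$ is zero. This amounts to $2^n$ linear programs of size $2^{O(n)}$. □

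## 3. A pair of graphs associated with a formula

### 3.1. The construction

The data for the construction are:

- a non-empty formula $\Phi$ in conjunctive normal form over a set $Z$ of Boolean variables, with at least three literals in each clause (repetition is allowed);
- a variable $s\in Z$, called the *switch*;
- a possibly empty collection of disjoint non-empty subsets of $Z\setminus\{s\}$, called *registers*.

Let $X$ be the union of the registers, and fix a linear order on it.

**Nodes.** Let $V$ consist of the variables $a\in Z$, a *copy* $a'$ of each $a\in X$, and a node $\ell$ for each *occurrence* of a literal in $\Phi$. For $Y\subseteq X$ write $Y'=\{a':a\in Y\}$. Order the occurrences in each clause cyclically, and let $\ell^-$ be the predecessor of $\ell$. Let $O_1(a)$ and $O_0(a)$ be the sets of positive and negative occurrences of $a$. Table 1 assigns two subsets of $V$ to each $v\in V$.

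**Table 1.** The sets $B_1(v)$ and $B_0(v)$.

| node $v$ | $B_1(v)$ | $B_0(v)$ |
|---|---|---|
| $a\in Z\setminus(X\cup\{s\})$ | $O_1(a)$ | $O_0(a)$ |
| $a\in X$ | $O_1(a)\cup\{a'\}$ | $O_0(a)$ |
| $s$ | $O_1(s)\cup X$ | $O_0(s)$ |
| copy $a'$ | $\emptyset$ | $\{a,s\}$ |
| $\ell\in O_1(a)$ | $\emptyset$ | $\{a,\ell^-\}$ |
| $\ell\in O_0(a)$ | $\{a,\ell^-\}$ | $\emptyset$ |

**Blocks.** We partition $V$ in two ways. The *0-blocks* are the singletons. The *1-blocks* are the sets $R'$ for registers $R$, and the singletons of the remaining nodes. A 0-block and a 1-block count as different blocks even if they are the same set. We index the blocks by $j$, write $C_j$ for the set of nodes of block $j$, and write $j_\varepsilon(v)$ for the $\varepsilon$-block containing $v$.

**Tags.** Take a set $T$ of new nodes, called *tags*, and pairwise incomparable subsets $T_j\subseteq T$ with $|T_j|\ge2$, one for each block. Except in Theorem 3, we use one tag $\tau_j$ per block and put $T_j=T\setminus\{\tau_j\}$. Let $N=V\cup T$, so that $n$ is linear in $|Z|$ and the length of $\Phi$. For an $\varepsilon$-block $j$ put

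$$A_j=T_j\cup B_\varepsilon(v),\qquad v\in C_j.$$

This set does not depend on the choice of $v$, and it is disjoint from $C_j$.

**Graphs.** Extend an assignment $\alpha:Z\to\{0,1\}$ to $V$ by giving the copy and the occurrences of $a$ the value $\alpha(a)$. In the graph $D_\alpha$, tags have no parents, and a node $v$ with $\alpha(v)=\varepsilon$ has the parents $A_{j_\varepsilon(v)}$. If $a$ lies in a register $R$ and $\alpha(a)=1$, then $a'$ has these further parents:

- the copies $b'$ with $b\in R$, $\alpha(b)=1$ and $b<a$;
- if $\alpha(s)=0$, also all copies $b'$ with $b\in R$ and $\alpha(b)=0$.

Let $G_0$ and $G_1$ be the graphs of the two constant assignments, and put

$$p=\tfrac12\,(u_{G_0}+u_{G_1}).$$

Neither graph has opposite arrows, because clauses have at least three literals. In $G_1$, each set $R'$ is a clique. Finally, for a register $R$ put

$$Q_R(\alpha)=\{a\in R:\ \alpha(a)=\alpha(s)\}.$$

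### 3.2. From assignments to graphs

**Lemma 2.**

*(i) If $\alpha$ satisfies $\Phi$, then $D_\alpha$ is acyclic.*

*(ii) Let $\alpha$ be a random assignment with $\Pr(\alpha(a)=1)=\frac12$ for all $a\in Z$. Assume that, for each register $R$, the set $Q_R(\alpha)$ is independent of $\alpha(s)$. Then $\mathrm E\,u_{D_\alpha}=p$.*

**Proof.** (i) List the tags first, then the true occurrences, then the variables and copies, and then the false occurrences. A true occurrence has only tags as parents, and a false one is a parent of no variable or copy. Every clause contains a true occurrence, so the arrows among false occurrences form disjoint paths.

It remains to order the variables and copies. Put $X_\varepsilon=\{a\in X:\alpha(a)=\varepsilon\}$ and $Z_0=Z\setminus(X_1\cup\{s\})$. Use

$$Z_0,\ X_1',\ X_1,\ s,\ X_0'\quad\text{if }\alpha(s)=1,\qquad\qquad Z_0,\ s,\ X_0',\ X_1',\ X_1\quad\text{if }\alpha(s)=0,$$

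with $X_1'$ in the fixed order. Table 1 shows that all arrows go forward.

(ii) The terms of the tags in (1) do not depend on $\alpha$. Assign the term of $v\in V$ to the block $j_{\alpha(v)}(v)$. An $\varepsilon$-block $j$ contributes $\delta_{A_j}-\delta_{A_j\cup C_j}$ to $u_{G_\varepsilon}$ and nothing to $u_{G_{1-\varepsilon}}$. We show that its mean contribution to $u_{D_\alpha}$ is half of this vector.

This is immediate unless $j$ is the 1-block $R'$ of a register. In that case $A_j=T_j$, and with $Q=Q_R(\alpha)$ the terms telescope to

$$\delta_{T_j}-\delta_{T_j\cup Q'}\quad\text{if }\alpha(s)=1,\qquad\qquad\delta_{T_j\cup Q'}-\delta_{T_j\cup R'}\quad\text{if }\alpha(s)=0.$$

The set $Q$ has the same distribution in both cases, so the terms with $Q'$ cancel in the mean. □

### 3.3. From graphs to assignments

Throughout this subsection, $D$ is an arbitrary representation of $p$. By (2),

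$$\Pr(S\text{ has an apex in }D)=\tfrac12\big(c_{G_0}(S)+c_{G_1}(S)\big).\tag{3}$$

We say that $v\in V$ has *mode* $\varepsilon$ in $D$ if $T_{j_\varepsilon(v)}\subseteq\mathrm{pa}_D(v)$.

**Lemma 3** (modes).

*(i) An apex in $D$ of a set containing $T_j$ belongs to $C_j$.*

*(ii) Each $v\in V$ has exactly one mode. The mode is determined by $u_D$, and each mode has probability $\frac12$.*

*(iii) If $v$ has mode $\varepsilon$ and $j=j_\varepsilon(v)$, then $A_j\subseteq\mathrm{pa}_D(v)\subseteq A_j\cup C_j$.*

*(iv) Tags have no parents in $D$.*

**Proof.** Tags are pairwise non-adjacent in $G_0$ and $G_1$, and hence in $D$ by (3). So in none of these graphs is a tag an apex of a set $S\supseteq T_j$.

In $G_\varepsilon$, the tags among the parents of $v\in V$ form the set $T_{j_\varepsilon(v)}$. By incomparability, $v$ can be an apex of $S\supseteq T_j$ there only if $j=j_\varepsilon(v)$. Therefore (3) gives, for every $S\supseteq T_j$,

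$$\Pr(S\text{ has an apex in }D)=\begin{cases}\frac12&\text{if }S\subseteq A_j\cup C_j\text{ and }S\cap C_j\ne\emptyset,\\[2pt]0&\text{otherwise.}\end{cases}\tag{4}$$

(i) If $v$ is an apex of $S\supseteq T_j$, then $v\in V$, and $v$ is also an apex of $T_j\cup\{v\}$. By (4), $v\in C_j$.

(ii) The node $v$ has mode $\varepsilon$ iff $c_D(T_{j_\varepsilon(v)}\cup\{v\})=1$, and this has probability $\frac12$. If $v$ had both modes, the set $T_{j_0(v)}\cup T_{j_1(v)}\cup\{v\}$ would have an apex. This contradicts (4) and incomparability.

(iii) The upper inclusion is (4) applied to $\{v\}\cup\mathrm{pa}_D(v)$. By (4) and (i), with probability $\frac12$ the set $A_j\cup\{v\}$ has the apex $v$. This event is contained in the event that $v$ has mode $\varepsilon$, so the two coincide.

(iv) Let $\tau\in T$ and $v\in V$. By (3), they are adjacent with probability $\frac12\,|\{\varepsilon:\tau\in T_{j_\varepsilon(v)}\}|$. By (ii), the arrow $\tau\to v$ already has at least this probability. So $v\to\tau$ never occurs. □

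Let $\alpha(v)$ denote the mode of $v$ in $D$. Its restriction to $Z$ is the *assignment of $D$*. For the representations obtained from Lemma 2, it is the assignment we started with.

**Lemma 4** (the assignment of a representation).

*(i) The assignment $\alpha$ satisfies $\Phi$.*

*(ii) For every register $R$ and every non-empty $Y\subseteq R$,*
$$\Pr\big(\alpha(s)=0,\ Y\subseteq Q_R(\alpha)\big)\le\Pr\big(\alpha(s)=1,\ Y\subseteq Q_R(\alpha)\big).\tag{5}$$

*(iii) If $G_0$ and $G_1$ are acyclic, then $D$ is proper iff $\alpha$ is non-constant with positive probability.*

**Proof.** We use Lemma 3(iii) and Table 1 to read off arrows of $D$.

First, copies and occurrences have the same mode as their variable. If $\alpha(a)=1$ and $\alpha(a')=0$, then $D$ contains the cycle $a\to a'\to a$. So the event $\alpha(a)=1$ is contained in the event $\alpha(a')=1$, and they coincide. Similarly, for $\ell\in O_\varepsilon(a)$, the modes $\alpha(a)=\varepsilon$ and $\alpha(\ell)=1-\varepsilon$ would give the cycle $a\to\ell\to a$. Hence $\alpha(\ell)=\alpha(a)$.

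(i) A false occurrence $\ell$ has the parent $\ell^-$. A false clause would therefore be a directed cycle in $D$.

(ii) Let $j$ be the 1-block $R'$. By (4), the set $T_j\cup Y'$ has an apex with probability $\frac12$. Suppose it has one. By Lemma 3(i), the apex is $y'$ for some $y\in Y$. It has mode $1$, so $\alpha(y)=1$.

- If $\alpha(s)=0$, then $y\notin Q_R(\alpha)$, and so $Y\not\subseteq Q_R(\alpha)$.
- If $\alpha(s)=1$, then $Y\subseteq Q_R(\alpha)$. Indeed, any $b\in Y$ with $\alpha(b)=0$ would give the cycle $b'\to y'\to y\to s\to b'$.

Consequently

$$\tfrac12\le\Pr\big(\alpha(s)=1,\ Y\subseteq Q_R(\alpha)\big)+\tfrac12-\Pr\big(\alpha(s)=0,\ Y\subseteq Q_R(\alpha)\big),$$

which is (5).

(iii) Modes are determined by $u_D$. So if $\alpha$ is non-constant, $u_D$ differs from $u_{G_0}$ and $u_{G_1}$.

Conversely, suppose that $\alpha$ is always constant. When $\alpha\equiv0$, Lemma 3 gives $D=G_0$, since the 0-blocks are singletons. This has probability $\frac12$, so $\mathrm E(u_D\mid\alpha\equiv1)=u_{G_1}$. As $u_{G_1}$ is a vertex of $\mathsf P$, we get $u_D=u_{G_1}$ whenever $\alpha\equiv1$. □

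## 4. The complexity of the geometric neighborhood

### 4.1. Rule systems

A *rule system* is a set $\rho$ of quadruples $(x_0;x_1,x_2,x_3)$ of words from $\{0,1\}^k$. It is given by a Boolean circuit with $4k$ inputs and gates of fan-in at most two. Its *size* is $k$ plus the number of gates. The words $x_1,x_2,x_3$ are the *premises* of a rule for $x_0$. We require $\rho$ to be invariant under cyclic shifts of the premises, which can be arranged by tripling the circuit.

A set $W$ of words is *closed* if it is non-empty and every $x\in W$ has a rule with all premises in $W$.

The next lemma is a succinct form of a classical argument about path systems and alternation [1,2]. We prove it in Appendix A because we need the linear size bound.

**Lemma 5.** *Let $L$ be a language decidable in deterministic time $2^{r(m)}$ on inputs of length $m$, where $r$ is a polynomial. From an input one can compute, in polynomial time, a rule system of size $O(r(m)+m)$ that has a closed set iff the input belongs to $L$.*

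A *stationary rule* is a random element $\xi=(\xi_0;\xi_1,\xi_2,\xi_3)$ of $\rho$ whose four components have the same distribution.

**Lemma 6.** *A rule system has a closed set iff it has a stationary rule.*

**Proof.** The support of the common distribution of a stationary rule is closed.

Conversely, let $W$ be closed, and choose for each $x\in W$ a rule with premises in $W$. Consider the Markov chain on $W$ that moves from $x$ to one of the three chosen premises, each with probability $\frac13$. Draw $\xi_0$ from a stationary distribution of this chain. Let $(\xi_1,\xi_2,\xi_3)$ be a uniformly random cyclic shift of its chosen premises. Then each $\xi_i$ is distributed as $\xi_0$. □

We now encode $\rho$ by a formula $\Phi_\rho$. Its variables are the switch $s$, a variable $t$, two variables $z^+,z^-$ for each input $z$ of the circuit, and one variable for each gate. For $i=0,\dots,3$, the register $R_i$ consists of the variables $z^+,z^-$ for the $k$ bits $z$ of $x_i$.

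An assignment $\alpha$ defines four words $x_i(\alpha)$: the bit $z$ equals $1$ iff $\alpha(z^+)=\alpha(s)$. The formula expresses the following conditions.

- **(F1)** If $s=t$, then all variables are equal.
- **(F2)** If $s\ne t$, then $z^+\ne z^-$ for every $z$.
- **(F3)** If $(s,t)=(1,0)$, then the gate variables carry the values computed from the inputs $z^+$, and the output is $1$.
- **(F4)** If $(s,t)=(0,1)$, then $x_0=x_1=x_2=x_3$.

Each condition is a conjunction of constraints on $s$, $t$ and at most three other variables. So $\Phi_\rho$ can be written with at least three literals per clause, and with length linear in the size of $\rho$. Both constant assignments satisfy it.

Let $\Phi_\rho^*$ be $\Phi_\rho$ with the added clauses $s\vee t\vee t$ and $\neg s\vee\neg t\vee\neg t$, which say that $s\ne t$.

**Lemma 7** (stationary rules and representations). *Apply the construction of Section 3 to $\Phi_\rho$ or to $\Phi_\rho^*$.*

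*(i) If $\rho$ has a stationary rule, then $p$ has a representation in which $\alpha(s)\ne\alpha(t)$ always holds.*

*(ii) Suppose that $p$ has a representation in which $\alpha(s)\ne\alpha(t)$ has positive probability. Then $(\alpha(s),\alpha(t))=(1,0)$ has positive probability, and conditionally on this event the four words $x_i(\alpha)$ form a stationary rule.*

**Proof.** For a word $x$, let $Y_i(x)\subseteq R_i$ contain $z^+$ for the bits $z$ at which $x$ is $1$, and $z^-$ for the other bits. If $\alpha$ satisfies (F1) and (F2), then

$$Q_{R_i}(\alpha)=R_i\ \text{ if }\alpha(s)=\alpha(t),\qquad Q_{R_i}(\alpha)=Y_i(x_i(\alpha))\ \text{ otherwise.}\tag{6}$$

(i) Let $\xi$ be a stationary rule, and let $g(\xi)$ be the vector of gate values on the input $\xi$. Toss an independent fair coin and define $\alpha$ as follows.

- On heads, $(s,t)=(1,0)$, the words are $x_i=\xi_i$, and the gate variables are $g(\xi)$.
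- On tails, $(s,t)=(0,1)$, all four words are $\xi_0$, and the gate variables are the negations of $g(\xi)$.

The words and (F2) determine the variables $z^\pm$. This assignment satisfies the formula. By (6), each $Q_{R_i}(\alpha)$ is independent of $\alpha(s)$. It follows that every register variable equals $1$ with probability $\frac12$. The same is clear for $s$, $t$ and the gate variables. By Lemma 2, $D_\alpha$ is a representation of $p$.

(ii) Let $E_{ab}$ be the event $(\alpha(s),\alpha(t))=(a,b)$. Both modes are uniformly distributed, so $\Pr(E_{00})=\Pr(E_{11})$ and $\Pr(E_{01})=\Pr(E_{10})=:q>0$. By Lemma 4(i) and (6), inequality (5) for $Y=Y_i(x)$ reads

$$\Pr(E_{00})+\Pr(E_{01},\,x_i=x)\le\Pr(E_{11})+\Pr(E_{10},\,x_i=x).$$

Cancel the first terms. What remains on either side sums to $q$ over all words $x$, so equality holds for every $x$.

Thus $x_i$ has the same distribution given $E_{10}$ as given $E_{01}$. By (F4), the latter does not depend on $i$. By (F3), the four words form a rule of $\rho$ on $E_{10}$. □

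### 4.2. The main result

**Theorem 1.** *The problem of deciding whether two acyclic directed graphs over $n$ nodes give geometric neighbors is EXPTIME-complete. It can be solved in time $2^{O(n)}$. There is $\gamma>0$ such that no deterministic algorithm solves it in time $O(2^{\gamma n})$.*

**Proof.** The upper bound is Lemma 1.

Given a rule system $\rho$, construct $G_0$ and $G_1$ from $\Phi_\rho$. This takes polynomial time, and $n$ is linear in the size of $\rho$. Both graphs are acyclic by Lemma 2(i), and their standard imsets are distinct.

By Lemma 4 and (F1), a representation of $p$ is proper iff $\alpha(s)\ne\alpha(t)$ has positive probability. Lemmas 6 and 7 now give

$$u_{G_0}\text{ and }u_{G_1}\text{ are geometric neighbors}\iff\rho\text{ has no closed set.}\tag{7}$$

As EXPTIME is closed under complements, Lemma 5 yields EXPTIME-hardness.

By the time hierarchy theorem [6], some language is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. For this language, the reduction produces graphs with $n\le Cm$ nodes, where $C$ is a constant. An algorithm running in time $O(2^{n/C})$ would then decide the language in time $O(2^m)$, a contradiction. □

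**Corollary 1.** *No condition on pairs of essential graphs that can be checked in polynomial time characterizes geometric neighbors. Unless $\mathrm{NP}=\mathrm{EXPTIME}$, neither adjacency nor non-adjacency on $\mathsf P$ has certificates verifiable in time polynomial in $n$.*

**Proof.** Essential graphs can be computed from standard imsets in polynomial time [17]. Now apply Theorem 1. □

**Remark.** The difficulty comes from identifying equivalent graphs. In the family-variable polytope [4], every acyclic graph is a separate vertex. A graph used to represent the midpoint of two such vertices takes each parent set from one of the two. This leaves at most $n$ dimensions, so non-adjacency is in NP there.

### 4.3. Half-integral points

The lattice points of $\mathsf P$ are exactly the standard imsets [18, Theorem 1], and the reconstruction algorithm of [17] recognizes these in polynomial time. Allowing the denominator $2$ changes the situation.

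**Theorem 2.** *Deciding whether a rational vector belongs to $\mathsf P$ is EXPTIME-complete, even for half-integral vectors with at most $4n+2$ non-zero components.*

**Proof.** The upper bound is Lemma 1. For hardness, apply the construction to $\Phi_\rho^*$. The graphs $G_0,G_1$ now have directed cycles, but $p$ is still defined by (1) and has the required form. By Lemma 4(i), every representation of $p$ has $\alpha(s)\ne\alpha(t)$. So, by Lemmas 6 and 7, $p\in\mathsf P$ iff $\rho$ has a closed set. Apply Lemma 5. □

### 4.4. A bounded number of parents

The graphs with at most $d$ parents per node span a face of $\mathsf P$ of polynomial dimension, studied in [3].

**Theorem 3.** *For every fixed $d\ge7$, deciding whether two acyclic graphs with at most $d$ parents per node give geometric neighbors is coNP-complete.*

**Proof.** In a representation of the midpoint, no set of more than $d+1$ nodes has an apex. So only $O(n^{d+1})$ coordinates of the characteristic imsets matter. By Carathéodory's theorem, non-adjacency is witnessed by polynomially many other graphs whose convex hull meets the segment. This can be checked by linear programming.

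For hardness, let $\psi$ be a formula in conjunctive normal form in which each variable occurs at most three times. Satisfiability of such formulas is NP-complete [20]. Number the clauses and variables of $\psi$ together as $1,\dots,h$, and add variables $s_i,t_i$ for $i\le h$. Let $\Phi$ consist of:

- the implications $s_i\Rightarrow s_{i+1}$, $s_{i+1}\Rightarrow s_i$ and the same for $t$, each written as a clause with its positive literal repeated;
- $K\vee\neg s_i\vee t_i$ for the clause $K$ with number $i$;
- $\neg s_i\vee\neg t_i\vee a$ and $s_i\vee t_i\vee\neg a$ for the variable $a$ with number $i$.

Take $s=s_1$, no registers, and pairwise disjoint two-element sets $T_j$. Each literal occurs at most five times, so every node has at most seven parents in $G_0$ and $G_1$. Both constant assignments satisfy $\Phi$, so both graphs are acyclic.

Suppose that $\psi$ has a satisfying assignment. Extend it by $s_i=1$ and $t_i=0$. The extension and its negation both satisfy $\Phi$. Choosing between them by a fair coin gives a proper representation of $p$, by Lemmas 2 and 4(iii).

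Conversely, in a proper representation, $\alpha(s_1)\ne\alpha(t_1)$ has positive probability by Lemma 4. Both modes are uniformly distributed, so $(\alpha(s_1),\alpha(t_1))=(1,0)$ has positive probability. On that event $\alpha$ satisfies $\psi$. □

## 5. Differential imsets

The catalogue in [18] lists the differences $w=u-v$ of geometric neighbors. Theorem 1 does not directly apply to these, because many pairs can have the same difference. One more node removes this ambiguity.

Let $G_0,G_1$ be constructed from $\Phi_\rho$, with $T_j=T\setminus\{\tau_j\}$. Note that $|T|\ge3$ and that $s$ has a negative occurrence. Add a node $\omega$, and define two acyclic graphs:

- $G_1^+$ is $G_1$ with arrows from all nodes of $T\cup\{s\}$ to $\omega$;
- $G_0^+$ is $G_0$ with arrows from $\omega$ to all nodes of $T\cup\{s\}$.

Write $c_1$ and $c_0$ for their characteristic imsets.

**Lemma 8** (adjacency is preserved). *The graphs $G_0^+,G_1^+$ give geometric neighbors iff $G_0,G_1$ do.*

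**Proof.** Let $D$ be a proper representation of $p$. Attach $\omega$ to $D$ as in $G_\varepsilon^+$, where $\varepsilon$ is the mode of $s$. The resulting graph is acyclic. By Lemma 3, the nodes of $T\cup\{s,\omega\}$ have the same parents in it as in $G^+_\varepsilon$, and the other parent sets are unchanged. So we obtain a representation of the new midpoint. It is proper, since the characteristic imset has not changed on subsets of $N$.

Conversely, assume that $G_0,G_1$ give neighbors, and let $D^+$ represent the new midpoint. By (2), the graph $D$ obtained by deleting $\omega$ represents $p$. Hence $u_D=u_{G_\varepsilon}$, where $\varepsilon$ is the mode of $s$. Put

$$U_1=T\cup\{s,\omega\},\qquad U_0=\mathrm{pa}_{G_0}(s)\cup\{s,\omega\}.$$

The set $U_\varepsilon$ has an apex in $G_\varepsilon^+$ and none in $G^+_{1-\varepsilon}$. So the event $E_\varepsilon$ that it has an apex in $D^+$ has probability $\frac12$.

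- On $E_1$, the apex is $\omega$, because $T\cup\{s\}$ has no apex in $D$ by (4). Thus $s\to\omega$.
- On $E_0$, the apex is not $\omega$, because $U_0$ contains an occurrence, which is never adjacent to $\omega$. By Lemma 3(i), the apex is $s$. Thus $s$ has mode $0$ and $\omega\to s$.

It follows that $E_0$ and $E_1$ are complementary, and that $E_\varepsilon$ is the event that $s$ has mode $\varepsilon$.

We claim that $c_{D^+}\ge c_\varepsilon$ on $E_\varepsilon$. Consider a set with at least two elements that has an apex in $G_\varepsilon^+$. There are three possibilities.

- It avoids $\omega$. Then it has an apex in $D$, since $u_D=u_{G_\varepsilon}$.
- It is a pair $\{\tau,\omega\}$ with $\tau\in T$. Such a pair is adjacent in both $G_0^+$ and $G_1^+$, and hence in $D^+$.
- It is a subset of $U_\varepsilon$ containing the apex of $U_\varepsilon$. This node is also an apex of it in $D^+$.

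This proves the claim. Since $\mathrm E\,c_{D^+}=(c_0+c_1)/2$, equality must hold. So $D^+$ is not proper. □

**Lemma 9** (the difference determines the pair). *If acyclic graphs $K,L$ over $N\cup\{\omega\}$ satisfy $u_K-u_L=u_{G_1^+}-u_{G_0^+}$, then $u_K=u_{G_1^+}$ and $u_L=u_{G_0^+}$.*

**Proof.** We have $c_K-c_L=c_1-c_0$, and all four vectors are 0/1-valued. So $c_K=c_1$ and $c_L=c_0$ wherever $c_1\ne c_0$, while $c_K=c_L$ elsewhere.

*Step 1: the nodes of $T\cup\{\omega\}$.* The graphs $K$ and $L$ have the same adjacencies within $T\cup\{\omega\}$. For $Y\subseteq T$ with $|Y|\ge2$, the set $Y\cup\{\omega\}$ has an apex in $K$ and none in $L$. A triangle in an acyclic graph has an apex, so no triple $\{\tau,\tau',\omega\}$ is a triangle.

Suppose that the apex of $T\cup\{\omega\}$ in $K$ were a tag. Then no other tag would be adjacent to $\omega$. Two other tags would form with $\omega$ a set without an apex in $K$, a contradiction. So the apex is $\omega$.

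Consequently, no two tags are adjacent in $K$ or in $L$. Also, at most one tag is a parent of $\omega$ in $L$.

*Step 2: the nodes of $V$.* Let $v\in V$ and $j=j_1(v)$. The set $T_j\cup\{v\}$ has $c_1=1$ and $c_0=0$. So it has an apex in $K$, which must be $v$. The pair $\{\tau_j,v\}$ has $c_1=0$ and $c_0=1$, so it is non-adjacent in $K$.

Therefore $\mathrm{pa}_K(v)\cap T=T_{j_1(v)}$, and tags have no parents in $K$. In the same way, $\mathrm{pa}_L(v)\cap T=T_{j_0(v)}$.

*Step 3: conclusion.* Let $S$ contain $T_j$ for some 1-block $j$. By Steps 1 and 2, $S$ has no apex in $L$, and it has none in $G_0^+$. Hence $c_K(S)=c_1(S)$.

Now let $S$ be any set with $|S|\ge2$ that has an apex in one of the graphs $K$, $G_1^+$. This apex is not a tag, so its parents include $T_j$ for some 1-block $j$. Then $S\cup T_j$ has an apex in that graph, and therefore also in the other one. The latter apex is not a tag, so it is an apex of $S$. Thus $c_K=c_1$, and consequently $c_L=c_0$. □

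**Theorem 4.** *Deciding whether a given imset is the differential imset of a pair of geometric neighbors is EXPTIME-complete. For some $\gamma>0$, this cannot be done in deterministic time $O(2^{\gamma n})$, even for imsets with $O(n)$ non-zero components.*

**Proof.** For the upper bound, go through all $2^{O(n^2)}$ pairs of acyclic graphs and use Lemma 1.

By Lemmas 8 and 9 and by (7), the imset $u_{G_1^+}-u_{G_0^+}$ is a difference of geometric neighbors iff $\rho$ has no closed set. The lower bounds follow as in Theorem 1. □

## 6. Witnesses of non-adjacency

Carathéodory's theorem shows that non-adjacency on $\mathsf P$ is always witnessed by at most $2^n$ other vertices. The rhombus criterion would replace this number by $2$. We show that exponentially many vertices can be necessary.

**Theorem 5.** *There is $\gamma>0$ such that the following holds for all sufficiently large $n$.*

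*(a) There are distinct non-neighbors $u,v\in\mathsf S$ such that $[u,v]$ does not meet the convex hull of any set of fewer than $2^{\gamma n}$ other standard imsets. Moreover, if $m(u+v)$ is a sum of $2m$ standard imsets, not all in $\{u,v\}$, then $m\ge2^{2^{\gamma n}}$.*

*(b) There are geometric neighbors $u,v\in\mathsf S$ such that the $\ell_1$-distance between $[u,v]$ and the convex hull of $\mathsf S\setminus\{u,v\}$ is at most $2^{-2^{\gamma n}}$.*

**Proof.** Identify the words of length $k$ with $0,\dots,M-1$, where $M=2^k$. Let $\rho^-$ consist of the rules $(x;\,x+1,0,0)$ for $x<M-1$ and their cyclic shifts. Let $\rho$ be $\rho^-$ together with $(M-1;\,0,0,0)$. Both systems have size $O(k)$. The set of all words is closed for $\rho$, while $\rho^-$ has no closed set.

Let $\pi$ be the common distribution of any stationary rule of $\rho$. Counting the expected number of premises equal to $y\ge1$ gives $3\pi(y)=\pi(y-1)$. Therefore

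$$\pi(y)=3^{-y}\pi(0)>0\qquad(0\le y<M).\tag{8}$$

(a) Take the pair constructed from $\Phi_\rho$. By (7), it is a pair of non-neighbors. Consider any proper representation of $p$. By Lemma 7(ii) and (8), each of the $M$ disjoint events

$$(\alpha(s),\alpha(t))=(1,0),\quad x_0(\alpha)=y$$

has positive probability, and the last of them has probability at most $3^{1-M}$. These events are determined by $u_D$. So the representation uses at least $M$ vertices other than $u,v$, and one of them has weight at most $3^{1-M}$.

A convex combination of other vertices that lies on $[u,v]$ can be mixed with $u$ or $v$ to give a proper representation of $p$. Hence it has at least $M$ terms. A sum as in the second claim gives a proper representation whose weights are multiples of $1/(2m)$. Hence $2m\ge3^{M-1}$.

(b) Take the pair constructed from $\Phi_{\rho^-}$. By (7), it is a pair of neighbors. Let $\xi$ be a stationary rule of $\rho$. Define $\alpha$ from $\xi$ as in the proof of Lemma 7(i), but with the gate values of the circuit for $\rho^-$.

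Lemma 2(ii) still applies, so $\mathrm E\,u_{D_\alpha}=p$. The formula is violated only on heads with $\xi_0=M-1$, an event of probability $\eta\le3^{1-M}$. Let $p'$ be the mean of $u_{D_\alpha}$ conditional on the complement of this event. By Lemma 2(i), and because $\alpha(s)\neq\alpha(t)$, the point $p'$ is a convex combination of standard imsets other than $u,v$. Every vector (1) has $\ell_1$-norm at most $2n+2$. Hence

$$\|p-p'\|_1\le(4n+4)\,3^{1-M}.$$

Both constructions use at most $Ck$ nodes, for a constant $C$. Given $n$, take $k=\lfloor n/C\rfloor$ and add isolated nodes. The graphs in which the added nodes are isolated form a face of $\mathsf P$, and this face is a translate of the smaller polytope. The claims follow for any $\gamma<1/C$. □

The case $m=1$ in (a) gives a negative answer to [8, Question 3.1]. It does not address the separate conjecture in [8] about chordal graphs.

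Part (b) has an interpretation for learning. Suppose that a linear objective with coefficients in $[-1,1]$ is optimal exactly on that edge. Then a third structure is within $2^{-2^{\gamma n}}$ of the optimum.

## 7. Conclusions

The geometric neighborhood has no description that can be checked in polynomial time, either through pairs of graphs or through differential imsets. For pairs of graphs, linear programming in the full dimension is optimal up to the constant in the exponent. A greedy method with a polynomial-time test for its moves therefore cannot use exactly the edges of $\mathsf P$. It must settle for a subfamily, as in [9], or admit moves that are not edges.

These are worst-case results. They do not rule out good descriptions for special classes of graphs, and they give no lower bound for finding some improving neighbor under a given criterion. We have not determined the smallest $n$ for which the rhombus criterion fails, or the smallest $d$ for which Theorem 3 holds. It also remains open whether differential imsets of neighbors can be recognized in time $2^{O(n)}$.

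## Appendix A. Rule systems and exponential time

**Proof of Lemma 5.** After increasing $r=r(m)$ to $O(r(m)+m)$, we may assume that $r\ge m$ and that $L$ is decided by a one-tape machine with the following property. By time $2^r-1$, it has stopped with its head on a blank cell $0$, and afterwards its configuration does not change. The head cannot travel far enough to notice if we close the tape into a cycle of $2^{r+1}$ cells.

The *content* of a cell is its symbol, together with the state if the head is there. The content of cell $i$ at time $\theta$ is a fixed function $f$ of the contents of cells $i-1,i,i+1$ at time $\theta-1$.

A *claim* $(\theta,i,\sigma)$ asserts that cell $i$ has content $\sigma$ at time $\theta<2^r$. Claims are encoded by words of length $k=2r+O(1)$. The input is accepted iff one particular claim about cell $0$ at time $2^r-1$ is true. Call this claim the *goal*.

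The system has the following rules and their cyclic shifts.

- For $\theta\ge1$ and any contents $\sigma_1,\sigma_2,\sigma_3$, the claim $(\theta,i,f(\sigma_1,\sigma_2,\sigma_3))$ has a rule with the premises $(\theta-1,i-1,\sigma_1)$, $(\theta-1,i,\sigma_2)$ and $(\theta-1,i+1,\sigma_3)$.
- Each true claim about time $0$ has a rule whose three premises are all the goal.

Comparing, incrementing and decrementing $O(r)$-bit numbers takes $O(r)$ gates. Checking a claim about time $0$ takes $O(r+m)$ gates, using a decoder for the $m$ input positions. So the system has the required size, and it can be constructed in polynomial time.

If the goal is true, then the set of all true claims is closed.

Conversely, let $W$ be closed. Its elements are claims, since other words have no rules. By induction on $\theta$, every claim in $W$ is true. Starting from any element of $W$ and passing repeatedly to premises in $W$, we reach a claim about time $0$, and then the goal. Hence the goal is true. □
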